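\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Symmetric rank-one updates from partial spectrum: a sharp trade-off between matrix-vector products and inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The truncated secular equation of Mitz, Sharon and Shkolnisky estimates the $m$ leading eigenvalues of $A+\rho vv^T$ from the $m$ leading eigenpairs of $A$. We determine how far its accuracy can be improved when $A$ may be preprocessed before $v$ is known. Suppose that $\rho>0$ and that the other eigenvalues of $A$ lie in a known interval $[a,b]$. Suppose also that $v$ is accessed only through its $m$ known eigen-coordinates, $\ell$ products with $A$, and $s$ further inner products. We construct a randomized secular equation whose root mean square error, for each fixed $v$ and without any gap assumption, is $O\big((b-a)/((\ell+1)^2\sqrt s)\big)$. We then construct a matrix of order $m+O((\ell+1)^2s)$ on which no scheme of this type does better by more than a constant factor. In this model, accuracy $\varepsilon(b-a)$ therefore costs $\ell+s=\Theta(\varepsilon^{-2/5})$ in the worst case, whereas deterministic schemes need $\Theta(\varepsilon^{-1/2})$. We also find the sharp dependence on the gap, give two-sided bounds for the top eigenvalue of every individual matrix when $\ell=0$, and show that in high dimension the factor $\sqrt s$ cannot be gained for eigenvectors.
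\end{abstract}

\section{Introduction}

Spectral methods often compute a few leading eigenpairs of a large symmetric matrix once, and then ask how these respond to many small modifications. A new sample in principal component analysis and a new vertex in a similarity graph are two examples. The initial computation may be expensive, but each modification should be cheap. It is then natural to ask what should be stored about the matrix, and how much accuracy a given amount of work per modification can buy.

We study this question for rank-one updates $A+\rho vv^T$. If the whole eigendecomposition of $A$ is available, the new eigenvalues solve the secular equation~\cite{BNS}. Mitz, Sharon and Shkolnisky~\cite{MSS} considered the case where only $m$ leading eigenpairs are available, and replaced the other eigenvalues by one number $\mu$. If those eigenvalues lie in an interval of length $\delta$ around $\mu$, their first order equation has error $O(\delta)$. Their second order equation uses one product with $A$ and has error $O(\delta^2)$. The constants in their bounds depend on spectral gaps. The first order equation was later used for memory-restricted online PCA~\cite{ROIPCA}. Other approaches assume low rank~\cite{Brand} or project onto an enlarged subspace~\cite{Eini}. With more products, the unknown part of the secular equation can be estimated by Gauss-type quadrature~\cite{GM}.

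Sketching offers a different kind of summary. A Johnson--Lindenstrauss sketch with $s$ rows estimates one positive semidefinite quadratic form to relative accuracy $O(s^{-1/2})$, and its size is optimal up to a logarithm~\cite{Andoni}. The secular equation, however, involves a family of quadratic forms, which becomes singular at the edge of the spectrum, and the relevant member is not known in advance. The bilinear sketch of Swartworth and Woodruff~\cite{SW} can be updated with $s$ inner products and yields all the eigenvalues. Its error is $O(\|A+\rho vv^T\|_F/\sqrt s)$, which may grow like the square root of the dimension. Neither result shows how to combine a sketch with products by $A$.

We show that the gains from the two resources multiply, and that nothing more can be gained from them. Let $\rho>0$, let the unknown eigenvalues lie in $[a,b]$, and allow arbitrary preprocessing of $A$. For schemes that access $v$ through its known eigen-coordinates, $\ell$ products with $A$ and $s\ge1$ further inner products, the optimal worst-case root mean square error in sufficiently high dimension is, up to absolute constants,
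\begin{equation}\label{eq:rate}
\cE(\ell,s)=\frac{(b-a)\,\gamma^2e^{-2\ell\kappa}}{\sqrt s},
\qquad \gamma=\min\Big\{1,\ \kappa+\frac1{\ell+1}\Big\}.
\end{equation}
Here $\kappa\ge0$ measures the gap between the known and the unknown eigenvalues, and may be zero. In particular, the first order error $O(b-a)$ of~\cite{MSS} can be lowered to $O((b-a)/\sqrt m)$ with no product by $A$ and only $m$ more inner products. Deterministic schemes cannot gain the factor $\sqrt s$ in the worst case. For the top eigenvalue and $\ell=0$ we prove corresponding bounds for every individual matrix. For eigenvectors, we show that the orders of the two formulas in~\cite{MSS} are optimal for the number of products they use, whatever the value of $s$, once the dimension is large enough.

Several ingredients are borrowed. Treating a leading subspace exactly and sampling the rest is the idea of Hutch++~\cite{Hutch}. Choosing a polynomial degree at random to obtain an unbiased estimate appears in~\cite{HAS}. Hard instances with matching moments are standard in lower bounds for Krylov methods~\cite{NY,Chewi,DEM}, and the dependence of~\eqref{eq:rate} on $\ell$ alone is of the familiar Chebyshev type. To our knowledge, the joint law~\eqref{eq:rate} is new, as is a single sketch that attains it for all $m$ roots and all $\rho>0$ without logarithmic losses.

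Section~\ref{sec:upper} formulates the problem, derives the randomized secular equation and bounds its error. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusions} concludes. Two technical proofs and a discussion of cost are given in the appendices.

\section{Rank-one update with a preprocessed matrix}\label{sec:upper}

In this section we split the unknown part of the secular equation in two. One part is computed exactly from products with $A$. The other is estimated from random vectors that are prepared before the update arrives.

\subsection{Notation and problem formulation}\label{sec:model}

Let $A$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $q_1,\dots,q_n$. For a unit vector $v$ and $\rho\neq0$, we write $t_1\ge\dots\ge t_n$ for the eigenvalues of $A+\rho vv^T$, and we put $z_i=q_i^Tv$. The Chebyshev polynomials of the first and second kind are $T_j$ and $U_j$. The letters $c$ and $C$ denote positive absolute constants.

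Fix $1\le m<n$ and numbers $a<b\le\lambda_*$. Let $\cA$ be the class of matrices with
\[
\lambda_m\ge\lambda_*,\qquad \lambda_{m+1},\dots,\lambda_n\in[a,b].
\]
We call the first $m$ eigenpairs \emph{known}. The parameter $\kappa\ge0$ in~\eqref{eq:rate} is defined by
\[
\cosh\kappa=\frac{2\lambda_*-a-b}{b-a}.
\]
When nothing is known about the gap, one takes $b=\lambda_*=\lambda_m$, and then $\kappa=0$.

An \emph{$(\ell,s)$-scheme} is given $A$ and $\rho$, and may spend unlimited work on them. About $v$ it is told only
\begin{enumerate}
\item[(i)] the coordinates $z_1,\dots,z_m$;
\item[(ii)] the moments $v^TA^jv$ for $0\le j\le2\ell$;
\item[(iii)] the values $w^Tv$ for $s$ vectors $w$ of its choice, called \emph{probes}.
\end{enumerate}
Each probe, and the output, is a measurable function of the data received so far and of a random seed. The vector $v$ is fixed independently of the seed.

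To see what this covers, consider a computation that starts from $v$ and any precomputed vectors, forms linear combinations, and multiplies by $A$ at most $\ell$ times. Each vector it creates has the form $f(A)v+w$, where $\deg f\le\ell$, and $f$ and $w$ are determined by the scalars computed earlier. The inner product of two such vectors can be found from (ii) and at most one probe. Conversely, (ii) can be computed from $v,Av,\dots,A^\ell v$. The first and second order equations of~\cite{MSS} are a $(0,0)$-scheme and a $(1,0)$-scheme. The model does not cover products of $v$ with other precomputed matrices, or nonlinear operations on all its entries. Appendix~\ref{app:cost} gives a separate bound that allows unrestricted access to $v$.

We now recall the secular equation in a form that needs no deflation. Let
\[
F(t)=v^T(tI-A)^{-1}v=\sum_{i=1}^n\frac{z_i^2}{t-\lambda_i}.
\]
For $\rho>0$ and $k\le m$ put $I_k=(\lambda_k,\lambda_{k-1})$, with $\lambda_0=\infty$. For $\rho<0$ and $k<m$ put $I_k=(\lambda_{k+1},\lambda_k)$. In both cases let $\alpha_k\ge\lambda_*$ be the left endpoint. By interlacing, $t_k$ lies between the endpoints of $I_k$. Moreover,
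\begin{equation}\label{eq:secular}
t_k\ge t\iff F(t)\ge1/\rho,\qquad t\in I_k.
\end{equation}
Indeed, the matrix $\left(\begin{smallmatrix}tI-A&v\\v^T&1/\rho\end{smallmatrix}\right)$ is congruent both to $\diag(tI-A-\rho vv^T,\,1/\rho)$ and to $\diag(tI-A,\,1/\rho-F(t))$. Counting the nonpositive eigenvalues of each gives~\eqref{eq:secular}.

An affine change of $A$, with the corresponding scaling of $\rho$, reduces everything to $[a,b]=[0,1]$. We use this normalization in the constructions and proofs that concern $\cA$. Let $\nu$ be the measure on $[0,1]$ that has mass $z_i^2$ at $\lambda_i$ for each $i>m$. For $t>1$ define
\[
G(t)=\int\frac{d\nu(x)}{t-x},\qquad D(t)=-G'(t)=\int\frac{d\nu(x)}{(t-x)^2}.
\]
Then $F(t)=\sum_{i\le m}z_i^2/(t-\lambda_i)+G(t)$, and only $G$ is unknown. The moments of $\nu$ up to order $2\ell$ are available from (i) and (ii).

\subsection{Randomizing the secular equation}

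We begin with a polynomial of degree $\ell$ that is large beyond $\lambda_*$ and decays on $[0,1]$ away from the right endpoint. With the convention $1/0=\infty$, put
\[
J=1+\big\lfloor\min\{\ell/3,\ 1/\kappa\}\big\rfloor,\qquad H=J^2 .
\]
Since $J\ge1$ and $J\ge\min\{(\ell+1)/3,1/\kappa\}$, we have $1/H\le9\gamma^2$. Define $c_j\ge0$ and $\phi$ by
\[
\sum_{j=0}^{2J-2}c_jy^j=\Big(\frac1J\sum_{i=0}^{J-1}y^i\Big)^2,
\qquad
\phi(x)=\sum_{j=0}^{2J-2}c_j\,T_{\ell-j}(2x-1).
\]

\begin{lemma}\label{lem:filter}
For $x\in[0,1]$ and $t>\lambda_*$ we have $\phi(t)>0$ and
\[
\frac{|\phi(x)|}{\phi(t)}\le\frac{8e^3\,e^{-\ell\kappa}}{1+H(1-x/t)} .
\]
\end{lemma}

\begin{proof}
Write $2x-1=\cos\theta$, so that $1-x=\sin^2(\theta/2)$. Then $\phi(x)$ is the real part of $e^{\mathrm i\ell\theta}\sum_jc_je^{-\mathrm ij\theta}$. Hence
\[
|\phi(x)|\le\min\Big\{1,\frac1{J^2\sin^2(\theta/2)}\Big\}\le\frac2{1+H(1-x)} .
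\]
Next write $2t-1=\cosh\beta$, where $\beta>\kappa$. The $c_j$ sum to one, $\ell\ge3(J-1)$, and $(J-1)\kappa\le1$. Therefore
\[
\phi(t)\ge\tfrac12e^{(\ell-2J+2)\beta}\ge\tfrac12e^{(\ell-3J+3)\kappa}e^{(J-1)\beta}\ge\tfrac12e^{\ell\kappa-3}e^{(J-1)\beta}.
\]
We claim that $1+H(1-1/t)\le2e^{(J-1)\beta}$. This is clear for $J=1$. For $J\ge2$ it follows from $H(1-1/t)=J^2\tanh^2(\beta/2)\le(J-1)^2\beta^2$ and the inequality $1+y^2\le2e^y$ for $y\ge0$. Finally, $1-x/t\le(1-x)+(1-1/t)$, so
\[
1+H(1-x/t)\le\big(1+H(1-x)\big)\big(1+H(1-1/t)\big).
\]
Combining these estimates proves the lemma.
\end{proof}

Let $\psi(x)=x\phi(x)^2$. For $x\in[0,1]$ and $t>\lambda_*$, summing a geometric series gives
\[
\frac1{t-x}=\frac{\psi(t)-\psi(x)}{\psi(t)(t-x)}+\frac1{\phi(t)^2}\sum_{j\ge0}\frac{x^j\psi(x)}{t^{j+2}} .
\]
The first term is a polynomial of degree $2\ell$ in $x$. Its integral against $\nu$, which we call $G_0(t)$, can thus be computed from (i) and (ii). We obtain
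\begin{equation}\label{eq:split}
G(t)=G_0(t)+\frac1{\phi(t)^2}\sum_{j\ge0}\frac{h_j}{t^{j+2}},\qquad h_j=\int x^j\psi(x)\,d\nu(x).
\end{equation}
The numbers $h_j$ do not depend on $t$, and we estimate the series by sampling them.

Let $P=I-\sum_{i\le m}q_iq_i^T$, so that $PAP$ is positive semidefinite. Draw independent standard Gaussian vectors $g_1,\dots,g_s$ and, independently of them, independent integers $j_1,\dots,j_s$ with
\[
\Pr(j_i=j)=\omega_j=\frac{H}{(H+j)(H+j+1)},\qquad j\ge0 .
\]
The probes are
\begin{equation}\label{eq:probes}
w_i=(PAP)^{(j_i+1)/2}\,\phi(A)\,g_i,\qquad i=1,\dots,s .
\end{equation}
Given $j_i$, the number $w_i^Tv$ is a centred Gaussian with variance $h_{j_i}$. Consequently
\begin{equation}\label{eq:Ftilde}
\widetilde F(t)=\sum_{i=1}^m\frac{z_i^2}{t-\lambda_i}+G_0(t)+\frac1{s\,\phi(t)^2}\sum_{i=1}^s\frac{(w_i^Tv)^2}{\omega_{j_i}\,t^{j_i+2}}
\end{equation}
is an unbiased estimate of $F(t)$. We call $\widetilde F(t)=1/\rho$ the \emph{randomized secular equation}. When $\ell=0$ we have $\phi=1$ and $G_0(t)=(1-\sum_{i\le m}z_i^2)/t$. In that case it is the first order equation of~\cite{MSS} with $\mu=a$, plus a random correction.

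The function $\widetilde F$ need not be monotone. Guided by~\eqref{eq:secular}, we define
\begin{equation}\label{eq:ttilde}
\widetilde t_k=\sup\Big(\{\alpha_k\}\cup\{t\in I_k:\widetilde F(t)\ge1/\rho\}\Big).
\end{equation}

\subsection{Error analysis}

Near the edge of the spectrum $\widetilde F-F$ may be large, but there $F$ is also steep. The next lemma shows that it suffices to compare the error with the slope $D$.

\begin{lemma}\label{lem:roots}
If $|\widetilde F(t)-F(t)|\le\eta D(t)$ for all $t\in I_k$, then $|\widetilde t_k-t_k|\le4\eta$.
\end{lemma}

\begin{proof}
On $I_k$ we have $-F'\ge D$, and $D$ is nonincreasing. Let $t\in I_k$ satisfy $t>t_k+\eta$, and pick $u\in(t_k,t-\eta)$. By~\eqref{eq:secular},
\[
\widetilde F(t)\le F(u)-(t-u)D(t)+\eta D(t)\le F(u)<1/\rho .
\]
Thus $\widetilde t_k\le t_k+\eta$.

The reverse estimate is trivial if $t_k\le\alpha_k+4\eta$. Otherwise take $u\in(\alpha_k+4\eta,t_k)$ and put $t=u-2\eta$. Then $t>1+2\eta$, so $u-x\le2(t-x)$ for $x\in[0,1]$, and
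\[
F(t)-F(u)\ge G(t)-G(u)=2\eta\int\frac{d\nu(x)}{(t-x)(u-x)}\ge\eta D(t).
\]
Hence $\widetilde F(t)\ge F(u)\ge1/\rho$, and so $\widetilde t_k\ge u-2\eta$. Now let $u$ increase to $t_k$.
\end{proof}

To control all values of $t$ together we use a maximal inequality. Let $\xi_1,\dots,\xi_s$ be independent $\chi^2_1$ variables, independent of the $j_i$, and set
\[
W_j=\frac1{s\,\omega_j}\sum_{i:\,j_i=j}\xi_i,\qquad
Y(y)=\sum_{j\ge0}(W_j-1)y^j,\qquad
\Gamma=\sup_{0<u\le1}\frac{Hu^2\,|Y(1-u)|}{(1+Hu)^2}.
\]

\begin{lemma}\label{lem:max}
For all integers $H,s\ge1$ we have $(\E\Gamma^2)^{1/2}\le200/\sqrt s$.
\end{lemma}

The proof is in Appendix~\ref{app:max}. We can now state the main result of this section.

\begin{theorem}\label{thm:upper}
Let $A\in\cA$, $\ell\ge0$ and $s\ge1$. For each fixed unit vector $v$ there is a random variable $X$ with $(\E X^2)^{1/2}\le C\,\cE(\ell,s)$ such that
\[
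|\widetilde t_k-t_k|\le X
\]
simultaneously for all $\rho>0$ and $k\le m$, and for all $\rho<0$ and $k\le m-1$.
\end{theorem}

\begin{proof}
If $\psi=0$ almost everywhere with respect to $\nu$, then $\widetilde F=F$ almost surely. Otherwise every $h_j$ is positive, and the variables $\xi_i=(w_i^Tv)^2/h_{j_i}$ are independent, have the $\chi_1^2$ law, and are independent of the $j_i$. By~\eqref{eq:split} and~\eqref{eq:Ftilde},
\[
\widetilde F(t)-F(t)=\frac1{\phi(t)^2}\sum_{j\ge0}\frac{(W_j-1)h_j}{t^{j+2}}
=\int\frac{x\,\phi(x)^2}{t^2\phi(t)^2}\,Y(x/t)\,d\nu(x).
\]
Put $u=1-x/t$, so that $tu=t-x$. By Lemma~\ref{lem:filter} and the definition of $\Gamma$, the absolute value of the integrand is at most
\[
\frac1{t^2}\cdot\frac{64e^6e^{-2\ell\kappa}}{(1+Hu)^2}\cdot\frac{\Gamma\,(1+Hu)^2}{Hu^2}
=\frac{\eta}{(t-x)^2},
\qquad \eta=\frac{64e^6e^{-2\ell\kappa}\,\Gamma}{H}.
\]
So $|\widetilde F-F|\le\eta D$ on every $I_k$, and $\eta$ depends on neither $k$ nor $\rho$. Lemma~\ref{lem:roots} allows us to take $X=4\eta$. The moment bound follows from Lemma~\ref{lem:max} and $1/H\le9\gamma^2$.
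\end{proof}

\begin{remark}\label{rem:noprobes}
Omitting the last sum in~\eqref{eq:Ftilde} amounts to setting every $W_j=0$. Then $Y(1-u)=-1/u$ and $\Gamma\le1/4$. The same proof shows that this deterministic $(\ell,0)$-scheme has error at most $C\,\cE(\ell,1)$.
\end{remark}

\begin{remark}\label{rem:bottom}
Suppose that some trailing eigenpairs, with eigenvalues at most $a$, are also known, together with their coordinates $z_i$. We include their terms in $\widetilde F$ exactly and remove them from $\nu$ and from the range of $P$. These terms decrease on each $I_k$, so Theorem~\ref{thm:upper} holds with the same proof.
\end{remark}

\subsection{Algorithm summary}

Algorithm~\ref{alg:main} collects the steps. Its first line involves neither $v$ nor $\rho$, so it is run once for any number of separate updates of $A$. Its cost is discussed in Appendix~\ref{app:cost}.

\begin{algorithm}[ht]
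\caption{Rank-one update by the randomized secular equation}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A\in\cA$, normalized so that $[a,b]=[0,1]$; its known eigenpairs; $\lambda_*$, $\ell$, $s$; an update $(\rho,v)$
\ENSURE Estimates $\widetilde t_k$ for $k\le m$ if $\rho>0$, and for $k<m$ if $\rho<0$
\STATE Before the update, draw and store the exponents $j_i$ and the probes $w_i$ of~\eqref{eq:probes}.
\STATE Compute $z_1,\dots,z_m$ and $w_1^Tv,\dots,w_s^Tv$.
\STATE Compute $Av,\dots,A^\ell v$, and from them the moments of $\nu$ up to order $2\ell$.
\STATE Form $\widetilde F$ by~\eqref{eq:Ftilde} and return the numbers~\eqref{eq:ttilde}.
\end{algorithmic}
\end{algorithm}

\section{Limits on the accuracy of the update}\label{sec:lower}

Algorithm~\ref{alg:main} fixes its probes in advance and uses them in one particular way. In this section we show that neither adaptive probes nor full knowledge of $A$ improves its worst-case error by more than a constant factor. We then turn to individual matrices and to eigenvectors.

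\subsection{The randomized secular equation has the optimal rate}

\begin{theorem}\label{thm:lower}
Let $a<b\le\lambda_*$, $m\ge1$, $\ell\ge0$, $s\ge1$ and $n\ge m+400(\ell+1)^2s$. There are $A\in\cA$ and $\rho>0$ with the following properties.
\begin{enumerate}
\item For every $(\ell,s)$-scheme there is a unit vector $v$ for which its estimate of $t_m$ has error at least $c\,\cE(\ell,s)$ with probability at least $1/3$.
\item For every deterministic $(\ell,s)$-scheme there is a unit vector $v$ for which this error is at least $c\,\cE(\ell,1)$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper} and Remark~\ref{rem:noprobes}, this determines the optimal worst-case root mean square error for $\rho>0$ and such $n$. It has order $\cE(\ell,s)$ for randomized schemes and $\cE(\ell,1)$ for deterministic ones.

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof has three steps. We first bound what probes reveal about a random vector. We then build two random vectors with equal moments, and finally show that their updated eigenvalues are far apart.

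\begin{lemma}\label{lem:hidden}
Let $M,s\ge1$, and let $V_0,\dots,V_M$ be mutually orthogonal subspaces of dimension $d=100(M+1)s$. Let $u_i$ be independent uniform unit vectors in $V_i$, and let $\nu_0,\dots,\nu_M>0$. Consider any randomized procedure that makes $s$ adaptive probes.
\begin{enumerate}
\item Put $\zeta=1/(20\sqrt s)$ and
\begin{equation}\label{eq:vpm}
v^\pm=\sum_{i=0}^M\sqrt{\nu_i\big(1\pm(-1)^i\zeta\big)}\;u_i .
\end{equation}
The laws of the output on $v^+$ and on $v^-$ are within $1/3$ in total variation.
\item If the procedure is run on $\sum_i\sqrt{\nu_i}\,u_i$ and outputs a unit vector $w$, then $\E\sum_i(u_i^Tw)^2\le1/50$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hidden}. We use part~1 as follows. Suppose that a quantity is always at least $\tau+h$ for $v^+$ and at most $\tau-h$ for $v^-$, and let $\widetilde t$ estimate it. Then
\begin{equation}\label{eq:twopoint}
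\Pr\nolimits_+(\widetilde t\le\tau)+\Pr\nolimits_-(\widetilde t>\tau)\ge2/3 .
\end{equation}
So for one of the two signs the error is at least $h$ with probability at least $1/3$. By averaging, the same is true for some fixed vector.

For the second step we use the Chebyshev points
\[
x_i=\cos^2\frac{i\pi}{2M},\quad 0\le i\le M,\qquad
\delta_0=\delta_M=\tfrac12,\quad\delta_i=1\ \text{ for }0<i<M .
\]
The numbers $2x_i-1$ are the roots of $(y^2-1)U_{M-1}(y)$. At $y=\cosh\beta$ this polynomial equals $\sinh\beta\sinh M\beta$. Its derivative at the $i$-th root is $(-1)^iM/\delta_i$, and $T_M$ equals $(-1)^i$ there. Partial fractions therefore give, for $2t-1=\cosh\beta>1$,
\begin{equation}\label{eq:cheb}
\sum_i\frac{(-1)^i\delta_i}{t-x_i}=\frac{2M}{\sinh\beta\,\sinh M\beta},
\qquad
\sum_i\frac{\delta_i}{t-x_i}=\frac{2M\coth M\beta}{\sinh\beta}.
\end{equation}
The first expression is $O(t^{-M-1})$ as $t\to\infty$. Expanding it in powers of $1/t$, we get
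\begin{equation}\label{eq:annihilate}
\sum_i(-1)^i\delta_i\,x_i^j=0,\qquad0\le j<M .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $M=2\ell+1$ and $d=100(M+1)s$, so that $m+(M+1)d\le n$. Let $A$ act as $x_iI$ on mutually orthogonal $d$-dimensional subspaces $V_i$, $0\le i\le M$. Choose $q_1,\dots,q_m$ orthogonal to all of them. Set $\lambda_m=\lambda_*$, take $\lambda_1,\dots,\lambda_{m-1}$ sufficiently large, and let $A$ vanish in any remaining directions.

Define $v^\pm$ by~\eqref{eq:vpm} with $\nu_i=\delta_i/M$. By~\eqref{eq:annihilate}, both are unit vectors, and their moments up to order $2\ell$ are the same nonrandom numbers. Their known coordinates vanish. Hence the data (i) and (ii) are constant, and Lemma~\ref{lem:hidden} applies to the scheme.

The functions $G^\pm$ and $D^\pm$ of $v^\pm$ are nonrandom as well. Put
\[
\beta=\kappa+\frac1{\ell+1},\qquad 2\tau^--1=\cosh\beta,\qquad\rho=\frac1{G^-(\tau^-)} .
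\]
Then $\tau^->\lambda_*$ and $M\beta\ge1$. By~\eqref{eq:cheb},
\[
G^+(\tau^-)-G^-(\tau^-)=\frac{4\zeta}{\sinh\beta\,\sinh M\beta}>0 .
\]
So the root $\tau^+$ of $G^+=1/\rho$ in $(1,\infty)$ exceeds $\tau^-$. The update leaves the known eigenpairs unchanged, and $\tau^\pm$ is its only other eigenvalue above $1$. Since $\lambda_{m-1}$ is large, $t_m=\tau^\pm$ for $v^\pm$.

It remains to bound $\tau^+-\tau^-$. Differentiating the second identity in~\eqref{eq:cheb}, with $dt/d\beta=\tfrac12\sinh\beta$, gives
\[
\sum_i\frac{\nu_i}{(\tau^--x_i)^2}
=\frac4{\sinh^3\beta}\Big(\frac{M\sinh\beta}{\sinh^2M\beta}+\coth M\beta\,\cosh\beta\Big)
\le\frac{9\cosh\beta}{\sinh^3\beta}.
\]
Here we used $M\sinh\beta\le\sinh M\beta$ and $1/\sinh1+\coth1<9/4$. The function $D^+$ is decreasing, and $D^+(\tau^-)$ is at most twice the sum above. Therefore
\[
\tau^+-\tau^-\ge\frac{G^+(\tau^-)-G^-(\tau^-)}{D^+(\tau^-)}
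\ge\frac{2\zeta}9\cdot\frac{\sinh^2\beta}{\cosh\beta\,\sinh M\beta}
\ge\frac{2\zeta}9\tanh^2\beta\;e^{-2\ell\beta}.
\]
The last step uses $\sinh M\beta\le\frac12e^\beta e^{2\ell\beta}$ and $2e^{-\beta}\sinh\beta\ge\tanh\beta$. Now $\tanh\beta\ge\gamma\tanh1$ and $e^{-2\ell\beta}\ge e^{-2}e^{-2\ell\kappa}$, so
\begin{equation}\label{eq:sep}
\tau^+-\tau^-\ge c\,\zeta\,\gamma^2e^{-2\ell\kappa}.
\end{equation}
Part~1 follows from~\eqref{eq:twopoint}.

For part~2, give the scheme the common data (i) and (ii), and answer each of its probes by zero. Since $d>s$, there are unit vectors $u_i\in V_i$ orthogonal to all $s$ probes. With these $u_i$, the vectors~\eqref{eq:vpm} are consistent with all the answers for every $\zeta\in(0,1)$, and the derivation of~\eqref{eq:sep} is unchanged. We take $\zeta=1/2$. The resulting $\rho$ differs from that of part~1, so to keep the same $\rho$ we leave $v^-$ with its original $\zeta$ and use $\zeta=1/2$ in $v^+$ only. This replaces $2\zeta$ by $\zeta+1/2$ in the formula for $G^+-G^-$. Hence $\tau^+-\tau^-\ge c\,\gamma^2e^{-2\ell\kappa}$, while the scheme returns the same output for both vectors.
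\end{proof}

\subsection{Bounds for every matrix}

Theorem~\ref{thm:lower} concerns one difficult matrix. For the top eigenvalue and no products with $A$, we can bound the attainable error for each matrix separately. In this subsection no coordinates are given for free: a scheme knows $A$ and $\rho$, and sees the unit vector $v$ only through $s$ probes. Let $e_s(A)$ be the infimum, over such schemes, of the supremum over $v$ and $\rho>0$ of the root mean square error in $t_1$. Let $e_s^{\det}(A)$ be the same quantity for deterministic schemes. Define the spreads
\[
\Delta_j=\lambda_j-\lambda_{n+1-j}\quad\text{for }j\le n/2,\qquad\Delta_j=0\quad\text{for }j>n/2 .
\]

\begin{theorem}\label{thm:every}
For every real symmetric matrix $A$ and every $s\ge1$,
\begin{align}
e_s^{\det}(A)&\ge\tfrac12\Delta_{s+1}, & e_{2s}^{\det}(A)&\le\tfrac12\Delta_{s+1},\label{eq:det}\\
e_s(A)&\ge c\,\Delta_{400s}/\sqrt s, & e_{3s}(A)&\le C\,\Delta_s/\sqrt s .\label{eq:rand}
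\end{align}
The lower bound in~\eqref{eq:rand} already holds for a single $\rho\in[\Delta_1,2\Delta_1]$.
\end{theorem}

\begin{proof}
We begin with the upper bounds. If $2s\ge n$, the probes determine $v$. Otherwise use $2s$ probes for the coordinates of $v$ along the $s$ leading and $s$ trailing eigenvectors. Replace the other eigenvalues by $\mu=(\lambda_{s+1}+\lambda_{n-s})/2$. The updated spectrum of this modified matrix is determined by the $2s$ coordinates, and by Weyl's inequality it is within $\Delta_{s+1}/2$ of the true one. This proves the upper bound in~\eqref{eq:det}, and the one in~\eqref{eq:rand} when $\Delta_s=0$. When $\Delta_s>0$, apply Theorem~\ref{thm:upper} and Remark~\ref{rem:bottom} with $m=s$, $\ell=0$, $a=\lambda_{n+1-s}$ and $b=\lambda_*=\lambda_s$.

For the lower bounds put $L=\Delta_1$. Split the updated matrix along $v$ and $v^\perp$. For $\rho>L$, the diagonal blocks are separated by at least $\rho-L$, and the off-diagonal block has norm at most $L$. A Schur complement then gives
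\begin{equation}\label{eq:largerho}
0\le t_1-\rho-v^TAv\le\frac{L^2}{\rho-L}.
\end{equation}
Answer each probe of a deterministic scheme by zero. The vectors consistent with these answers form a subspace of dimension at least $n-s$. If $\Delta_{s+1}>0$, this subspace contains a unit vector with $v^TAv\ge\lambda_{s+1}$ and another with $v^TAv\le\lambda_{n-s}$. Letting $\rho\to\infty$ in~\eqref{eq:largerho} proves the lower bound in~\eqref{eq:det}.

Finally, put $d=200s$ and assume that $\Delta=\Delta_{2d}>0$. Let $\tau=\lambda_1+L$ and $R=(\tau I-A)^{-1}$, and set
\[
r_0=\frac1{\tau-\lambda_{2d}},\qquad r_1=\frac1{\tau-\lambda_{n+1-2d}} .
\]
Both numbers lie in $[1/(2L),1/L]$, and $r_0-r_1\ge\Delta/(4L^2)$. We use a standard device for prescribing a compression (compare~\cite{FanPall}). For $i\le2d$, the plane spanned by $q_i$ and $q_{n+1-i}$ contains a unit vector whose Rayleigh quotient for $R$ is any prescribed number in $[r_1,r_0]$. Choose the value $r_0$ in $d$ of these planes and $r_1$ in the others. The chosen vectors span subspaces $V_0$ and $V_1$. The planes are orthogonal and invariant, so the compression of $R$ to $V_0\oplus V_1$ is $r_0I\oplus r_1I$.

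Take $M=1$ and $\nu_0=\nu_1=1/2$ in~\eqref{eq:vpm}, and let $1/\rho=(r_0+r_1)/2$. Then $\rho\in[L,2L]$, and for $v^\pm$ we have
\[
F(\tau)=1/\rho\pm\zeta(r_0-r_1)/2 .
\]
The function $F$ is strictly decreasing on $(\lambda_1,\infty)$, and $|F'|\le4/L^2$ on $[\tau-L/2,\infty)$. By~\eqref{eq:secular}, $t_1\ge\tau+\zeta\Delta/32$ for $v^+$ and $t_1\le\tau-\zeta\Delta/32$ for $v^-$. The lower bound in~\eqref{eq:rand} follows from~\eqref{eq:twopoint}.
\end{proof}

The scheme behind the upper bound in~\eqref{eq:det} is the first order equation of~\cite{MSS}, with eigenpairs kept at both ends of the spectrum. Thus, for every matrix, no deterministic scheme with half as many probes has a better guarantee for $t_1$. Randomization gains a factor $\sqrt s$ and no more, up to constant factors in the error and in the index of the spread.

\subsection{Probes do not give the same gain for eigenvectors}

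By the discussion in Section~\ref{sec:model}, a vector computed with $\ell$ products has the form $f(A)v+w$. Here the polynomial $f$ of degree at most $\ell$ and the vector $w$ are functions of the data of the scheme. The following bound is the classical Chebyshev obstruction. Its point is that it survives any number of probes.

\begin{proposition}\label{prop:vectors}
Let the parameters be as in Theorem~\ref{thm:lower}, and let $t>\lambda_*$. There are $A\in\cA$ and $\rho>0$ such that the following holds for every $(\ell,s)$-scheme that returns a nonzero vector of the above form. For some unit vector $v$, the eigenvalue $t_m$ is simple and equals $t$, and with probability at least $4/5$ the angle $\theta$ between the output and the corresponding eigenvector satisfies
\[
\sin\theta\ge0.9\Big/\,T_{\ell+1}\Big(\frac{2t-a-b}{b-a}\Big).
\]
\end{proposition}

\begin{proof}
Build $A$ as in the proof of Theorem~\ref{thm:lower}, now with $M=\ell+1$. Let $v=\sum_i\sqrt{\nu_i}\,u_i$, where the $\nu_i$ are proportional to $\delta_i(t-x_i)$ and sum to one. Put $\rho=1/G(t)$. The data (i) and (ii) are nonrandom, and $t_m=t$ is simple. Define
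\[
p=\sum_i\frac{\sqrt{\nu_i}}{t-x_i}\,u_i,\qquad y=\sum_i\frac{(-1)^i\delta_i}{\sqrt{\nu_i}}\,u_i .
\]
Then $p=(tI-A)^{-1}v$ is the required eigenvector. The space $K=\{f(A)v:\deg f\le\ell\}$ has dimension $M$. By~\eqref{eq:annihilate}, its orthogonal complement within $S=\operatorname{span}\{u_0,\dots,u_M\}$ is spanned by $y$. By~\eqref{eq:cheb} and the choice of $\nu_i$,
\[
\frac{p^Ty}{\|p\|\,\|y\|}=\frac{\sum_i(-1)^i\delta_i/(t-x_i)}{\sum_i\delta_i/(t-x_i)}=\frac1{T_M(2t-1)} .
\]

The output lies in $K+\operatorname{span}\{w\}$, and here we may take $w$ to be a unit vector. By part~2 of Lemma~\ref{lem:hidden} and Markov's inequality, with probability at least $4/5$ the projection of $w$ onto $S$ has squared norm at most $1/10$. In that event, the component of $w$ orthogonal to $K$ has squared norm at least $9/10$, so its squared cosine with $y$ is at most $1/9$. The component of $p$ orthogonal to $K$ is parallel to $y$. Hence the distance from $p/\|p\|$ to $K+\operatorname{span}\{w\}$ is at least $\sqrt{8/9}/T_M(2t-1)$. Averaging yields a fixed $v$.
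\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the bounds in three regimes. Throughout, $\rho>0$. In the first two examples the error is the worst case over $\cA$, in dimensions large enough for Theorem~\ref{thm:lower}.

\subsection{Clustered unknown eigenvalues}

This is the setting in which the equations of~\cite{MSS} perform best. Let $g=\lambda_*-b\ge b-a$. Then $\gamma=1$ and $e^\kappa$ has order $g/(b-a)$, so
\[
\cE(0,s)=\frac{b-a}{\sqrt s},\qquad\cE(1,s)\asymp\frac{(b-a)^3}{g^2\sqrt s}.
\]
The corresponding eigenvalue bounds in~\cite{MSS} are $O(b-a)$ and $O((b-a)^2)$. The extra power of $b-a$ for $\ell=1$ is the usual gain of quadrature, since one product determines two moments. The factor $\sqrt s$ comes from the probes. For eigenvectors at a fixed distance $t-b$, Proposition~\ref{prop:vectors} gives an error of order at least $(b-a)^{\ell+1}$ as $b-a\to0$. So the first and second order eigenvector formulas of~\cite{MSS}, which use $\ell=0$ and $\ell=1$, have the best possible orders.

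\subsection{No gap}

If $\lambda_*=b$, then $\cE(\ell,s)=(b-a)/((\ell+1)^2\sqrt s)$. Under a total budget $\ell+s\le N$ with $N\ge2$, the optimal error has order $(b-a)N^{-5/2}$, and is attained by dividing the budget equally. For deterministic schemes it has order $(b-a)N^{-2}$. Thus, apart from the $m$ known coordinates, accuracy $\varepsilon(b-a)$ requires $\Theta(\varepsilon^{-2/5})$ products and inner products with randomization, and $\Theta(\varepsilon^{-1/2})$ without it.

\subsection{A power-law spectrum}

Let $\lambda_j=j^{-\alpha}$ with $\alpha>0$, and let $3\le s\le n/1600$. The spreads $\Delta_j$ have order $j^{-\alpha}$ for $j\le n/4$. Theorem~\ref{thm:every} gives
\[
e_s^{\det}(A)\asymp s^{-\alpha},\qquad e_s(A)\asymp s^{-\alpha-1/2},
\]
with constants depending only on $\alpha$. Giving a fixed share of the probes to random vectors, instead of to more eigenvectors, therefore improves the exponent by exactly $1/2$.

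\section{Conclusions}\label{sec:conclusions}

We determined, up to absolute constants and in sufficiently high dimension, the best worst-case accuracy of a positive rank-one eigenvalue update that uses a partial spectrum, $\ell$ products with the matrix and $s$ inner products with precomputed vectors. The optimal scheme adds a random correction to a truncated secular equation. It gains a factor $\sqrt s$ that is unavailable to deterministic schemes and unavailable for eigenvectors.

The analysis assumes exact arithmetic, does not charge for preprocessing, and treats each update as a modification of the original matrix. The constants were not optimized, and we have not tested the algorithm numerically. For $\rho<0$, Theorem~\ref{thm:upper} says nothing about the last root $t_m$, which may fall among the unknown eigenvalues.

\appendix

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}

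Let $S_j=\sum_{i=0}^j(W_i-1)$. This is the centred average of $s$ independent copies of $\xi_1\mathbf 1_{\{j_1\le j\}}/\omega_{j_1}$. Since $\E\xi_1^2=3$,
\[
\E S_j^2\le\frac3s\sum_{i=0}^j\frac1{\omega_i}\le\frac3s\cdot\frac{(j+1)(H+j+1)^2}{H}.
\]
Only finitely many $W_j$ are nonzero, so $S_j$ grows at most linearly. Summation by parts gives $Y(1-u)=u\sum_jS_j(1-u)^j$, and hence
\[
\Gamma\le\sum_{j\ge0}b_j|S_j|,\qquad b_j=\sup_{0<u\le1}\frac{Hu^3(1-u)^j}{(1+Hu)^2}.
\]
We have $u(1-u)^j\le1/(j+1)$ and $u^3(1-u)^j\le27/(j+1)^3$. Therefore
\[
b_j\le\min\Big\{\frac1{H(j+1)},\ \frac{27H}{(j+1)^3}\Big\}.
\]
Put $k=j+1$, and use the first bound for $k\le H$ and the second for $k>H$. By Minkowski's inequality,
\[
(\E\Gamma^2)^{1/2}\le\sqrt{\frac3s}\,\Big(\sum_{k\le H}\frac2{\sqrt{kH}}+\sum_{k>H}\frac{54\sqrt H}{k^{3/2}}\Big)\le\sqrt{\frac3s}\,(4+108)\le\frac{200}{\sqrt s}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:hidden}}\label{app:hidden}

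It suffices to prove both parts for each fixed seed, so we assume that the procedure is deterministic.

\emph{Revealed coordinates.} For each $i$, project the successive probes onto $V_i$ and orthonormalize them. Whenever a projection lies in the span of the earlier directions, choose a new orthogonal direction by a fixed rule. At each step, record the coordinate of $\sqrt d\,u_i$ along the new direction. The resulting $(M+1)\times s$ array determines all probes and answers.

Given the entries recorded so far, the unrecorded components of the $u_i$ are independent, and each is uniform on a sphere in the orthogonal complement of its earlier directions. By induction, the rows of the array are independent, and each has the law of the first $s$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$.

For part~2, treat the output $w$ as one more probe. Then $d\,(u_i^Tw)^2$ is at most the sum of the squares of the $s+1$ entries in row $i$. Thus
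\[
\E\sum_i(u_i^Tw)^2\le\frac{(M+1)(s+1)}d\le\frac1{50}.
\]

\emph{Passing to Gaussian vectors.} If each $\sqrt d\,u_i$ is replaced by a standard Gaussian vector in $V_i$, the array has independent standard normal entries, and the output is the same function of it. Diaconis and Freedman~\cite{DF} proved that, for $1\le s\le d-4$, the first $s$ coordinates of a uniform point on the sphere of radius $\sqrt d$ are within $2(s+3)/(d-s-3)$ in total variation of a standard Gaussian vector. So for either sign, the replacement changes the law of the output by at most
\[
\frac{2(M+1)(s+3)}{d-s-3}\le\frac8{98}<0.09 .
\]

\emph{Comparing the two Gaussian vectors.} After a linear change of variables on $V_0\oplus\dots\oplus V_M$, their covariances are $I$ for the minus sign and $I+Z$ for the plus sign, where $\|Z\|\le2\zeta/(1-\zeta)\le3\zeta$. As above, we may take the probes to be orthonormal in the new variables. Let $U$ be the matrix whose columns are the probes, and let $y\in\mathbb R^s$ be the answers. Column $j$ of $U$ depends only on $y_1,\dots,y_{j-1}$.

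For the minus sign, $y$ is standard Gaussian. For the plus sign, the conditional law of $y_j$ given the earlier answers is the same as if the first $j$ probes had been fixed in advance. Multiplying these conditional densities, we see that the density at $y$ equals that of $N(0,I+Z_U)$ at $y$, where $Z_U=U^TZU$. The Kullback--Leibler divergence of the minus law from the plus law is therefore
\[
\tfrac12\,\E_-\Big[y^T\big((I+Z_U)^{-1}-I\big)y+\log\det(I+Z_U)\Big].
\]
Since $\|Z_U\|\le3\zeta\le1/2$, we have
\[
(I+Z_U)^{-1}-I\preceq-Z_U+18\zeta^2I,\qquad\log\det(I+Z_U)\le\tr Z_U .
\]
For $i\le j$, the entry $(Z_U)_{ij}$ depends only on $y_1,\dots,y_{j-1}$. Hence $\E_-\,y^TZ_Uy=\E_-\tr Z_U$, and the divergence is at most $9\zeta^2s=9/400$. By Pinsker's inequality, the total variation distance is less than $0.11$.

Adding the three distances gives $0.09+0.11+0.09<1/3$, which proves part~1. \qed

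\section{Cost of the algorithm and a bound on storage}\label{app:cost}

Algorithm~\ref{alg:main} stores $m+s$ vectors, and needs $A$ at update time only if $\ell\ge1$. Each update takes $\ell$ products with $A$ and $m+s+O(\ell)$ inner products. What remains is a scalar root-finding problem whose description does not involve $n$; we do not count its cost. For $\ell=0$ the vector work is $O((m+s)\operatorname{nnz}(v))$, where $\operatorname{nnz}(v)$ is the number of nonzero entries of $v$. Preprocessing applies $s$ functions of $A$ to Gaussian vectors.

One may ask whether the same storage could be used far better outside the model of Section~\ref{sec:model}. For $\ell=0$ the answer is no in the worst case. The following is an eigenvalue version of the bound for quadratic forms in~\cite{Andoni}, and we include a short proof.

\begin{proposition}\label{prop:bits}
Let $n\le B\le n^2/100$. Suppose that a randomized procedure compresses any symmetric $n\times n$ matrix with spectrum in $[a,b]$ into $B$ bits. It then estimates $t_1$ from these bits, its seed, $\rho$ and the whole vector $v$. For some $A$, $v$ and $\rho>0$, its root mean square error is at least $c\,(b-a)\sqrt{n/B}$.
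\end{proposition}

\begin{proof}
Take $[a,b]=[-1,1]$. Put $d=\lceil20B/n\rceil$, so that $20\le d\le n/2$, and let $N=\lfloor n/(2d)\rfloor\ge n/(4d)$. There is an absolute constant $K$ such that at least half of the $d\times d$ sign matrices have norm at most $K\sqrt d$ \cite[Theorem~4.4.5]{Vershynin}. Draw $S_1,\dots,S_N$ independently and uniformly from these matrices. Let $A$ be block diagonal with blocks
\[
\frac1{K\sqrt d}\begin{pmatrix}0&S_i\\S_i^T&0\end{pmatrix},
\]
padded with zeros. Let $v=(x,y)/\sqrt{2d}$ be supported on a uniformly chosen block $i$, where $x$ and $y$ are independent uniform sign vectors. Then $v^TAv=x^TS_iy/(Kd^{3/2})$.

Fix the seed and let $\sigma$ be the stored string. Given $\sigma$, the $Nd^2$ signs have entropy at least $Nd^2-N-B$ bits. A sign with mean $\bar s$ has entropy at most $1-\bar s^2/2$ bits. By subadditivity, the expected squares of the conditional means of all the signs sum to at most $2(N+B)$.

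The products $x_jy_k$ are orthonormal random variables. Averaging over $x$, $y$ and $i$, we find that the expected conditional variance of $x^TS_iy$, given $\sigma$ and $v$, is at least
\[
d^2-\frac{2(N+B)}N\ge d^2-2-\frac{8Bd}n\ge\frac{d^2}2 .
\]
Hence every estimate of $v^TAv$ has mean square error at least $1/(2K^2d)\ge n/(42K^2B)$. By~\eqref{eq:largerho}, the same order of error holds for $t_1$ once $\rho$ is large enough.
\end{proof}

With $m=1$ and $\ell=0$, Algorithm~\ref{alg:main} stores $O(sn)$ real numbers and has error $O((b-a)/\sqrt s)$. In its range of $B$, Proposition~\ref{prop:bits} shows that a summary of $O(sn)$ words cannot improve on this by more than a constant times the square root of the word length.

\end{document}
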